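# Choosing subgroups for summary-powered prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup means from a target population can be used to correct a predictor trained on a shifted source. The SAGE estimator of Zhang and Rothenhäusler (2026) is the best linear correction for given subgroups. We ask which subgroups the target should report, and propose grouping target units into bands of their prediction residual. With $K$ bands, the asymptotic risk gap to individual-level data is $O(K^{-2})$ for any number $L$ of covariates. In a linear model with elliptical covariates, we prove that these bands are optimal among all partitions as $K\to\infty$, including the constant, when $L\ge3$. For uniform errors they are optimal at every $K$. The threshold is sharp: other partitions gain a constant factor when $L=2$, and the optimal rate is $(K\log K)^{-2}$ when $L=1$. For many Gaussian covariates, the value of any partition of subexponential size is the residual variance that it explains. In the Gaussian linear model, splitting by the sign of the residual closes a fraction $2/\pi$ of the gap, whereas a covariate-based partition needs at least $1.65^L$ cells to do so. Under random distribution shift, forming the bands from the source-trained predictor has no first-order cost.

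## 1 Introduction

A population in which a predictor will be deployed is often known only through a table of subgroup counts and means. Zhang and Rothenhäusler (2026) show how to turn such a table into a gradient update for a source-trained predictor. Their estimator, SAGE, takes the subgroups as given. The subgroups are nevertheless chosen by someone, and this raises three questions. First, how many are needed to come close to individual-level target data? Second, which $K$ subgroups are best? Third, can they be formed without knowing the target parameter?

For example, suppose a hospital wants to adapt its cost model to another region. The regional registry releases no records and no cross-products. It does accept a rule that assigns patients to a few categories, and it returns the count and column means for each. The hospital could group patients by their characteristics, by their cost, or by the difference between their cost and its prediction.

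We study the last choice, which we call *residual bands*. The loss gradient is the covariate vector multiplied by the residual. Within a band the residual is nearly constant, so the covariate means recover all coordinates of the gradient at once.

Whether bands are the best choice is a harder question. SAGE fits an arbitrary affine function in each cell, and curved or disconnected cells might make better use of this freedom. For elliptical covariates, we show that they give a leading-order gain in dimensions one and two, and in no higher dimension.

**Contribution.**

1. **A dimension-free rate.** Residual bands reduce the risk gap to individual data at rate $K^{-2}$, without requiring a correctly specified model.
2. **Optimality among all partitions.** In the linear model we find the sharp constant for $L\ge3$, prove that bands miss the optimum for $L=2$, and find the optimal rate for $L=1$. Optimality extends from elliptical covariates to all log-concave covariates above a universal dimension.
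3. **The value of an arbitrary table.** For Gaussian covariates, we approximate the risk of every partition by a one-way analysis of variance of the residual. This gives lower bounds for subgroups chosen without the predictor.
4. **Feasibility under distribution shift.** Bands formed from source-fitted residuals are asymptotically equivalent to oracle bands, without sample splitting.

**Paper outline.** Section 2 defines the design problem, and Section 3 discusses related work. Section 4 states the results. Section 5 evaluates them in a Gaussian example, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Setting

We observe $n_s$ records $D$ from a source distribution $P_s$, each containing covariates $X\in\mathbb R^L$ and an outcome $y$. Write $\tilde X=(1,X^\top)^\top$. We consider losses with gradient
$$\nabla_\theta\ell(\theta;D)=-\{y-\mu(\theta^\top\tilde X)\}\tilde X,$$
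where $\mu$ is continuous and increasing. This covers least squares, logistic and Poisson regression. Let $\theta_t$ minimize the risk under the target distribution $P_t$, with Hessian $H_t$, and let $\varepsilon=y-\mu(\theta_t^\top\tilde X)$.

A *design* $A=(A_1,\dots,A_K)$ is a list of subgroup indicators. It is a *partition* if $\sum_gA_g=1$, and then $G$ denotes the cell label. Let $Z$ stack the features $A_g(1,X^\top,y)^\top$, with redundant coordinates removed. The target reports the mean $\hat d_t$ of $Z$ over an independent sample of size $n_t$. With $\hat d_s$ the source mean, SAGE is
$$\hat\theta_{\rm SAGE}(\gamma)=\hat\theta_{\rm init}-\gamma\widehat H_s^{-1}\hat\beta^\top(\hat d_t-\hat d_s).$$
Here $\hat\theta_{\rm init}$ and $\widehat H_s$ are the source empirical risk minimizer and Hessian. The matrix $\hat\beta$ is the slope from regressing the source gradients at $\hat\theta_{\rm init}$ on $(1,Z)$.

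### 2.1 Random distribution shift model

We use the model of Jeong and Rothenhäusler (2022, 2024), as formulated by Zhang and Rothenhäusler (2026). The data space is cut into regions $I_1,\dots,I_m$ of equal $P_t$-probability, whose step functions approximate every element of $L^2(P_t)$ as $m\to\infty$. On $I_j$ we have $dP_s/dP_t=W_j/\bar W$, where $\bar W$ is the average weight. The $W_j$ are i.i.d. and bounded away from zero, with mean one and finite variance. Source records are i.i.d. given the weights, and $m/n_k\to c_k\in(0,\infty)$ for $k\in\{s,t\}$. Regularity conditions are listed in Appendix A.1.

### 2.2 The aggregation loss of a design

Write $\|v\|^2_{H_t^{-1}}=v^\top H_t^{-1}v$, and define
$$T=E_t\|\nabla_\theta\ell(\theta_t;D)\|^2_{H_t^{-1}},\qquad
\Lambda(A)=\min_{\alpha,\beta}E_t\|\nabla_\theta\ell(\theta_t;D)-\alpha-\beta^\top Z\|^2_{H_t^{-1}}.$$
Let $\kappa=c_s+\operatorname{Var}(W_1)$. By Theorem 1 of Zhang and Rothenhäusler (2026) and its proof, $m$ times the target excess risk of SAGE converges in distribution to a variable $J(\gamma)$. Its mean is minimized at $\gamma^*=\kappa/(\kappa+c_t)$, where
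$$E[J(\gamma^*)]=\frac{\kappa}{2}\big\{(1-\gamma^*)T+\gamma^*\Lambda(A)\big\}.\tag{1}$$
The first term is the risk of optimally weighted pooling with individual target records. The second is the price of seeing only the table, so we call $\Lambda(A)$ the *aggregation loss*.

The best design minimizes $\Lambda$, whatever the shift strength and sample size ratio. We write $\Lambda_K^*$ for the infimum over all measurable partitions with at most $K$ cells. These partitions may depend on $P_t$.

## 3 Related Work

**Using target summaries.** Zhang and Rothenhäusler (2026) optimize the linear adjustment and step-size for a fixed design. Hou and Zheng (2026) use target marginal information in linear regression, and Sheng et al. (2026) use target moments in entropy balancing. We optimize the subgroups from which the summaries are computed.

**Grouping observations in regression.** Prais and Aitchison (1954) and Cramer (1964) study least squares on means grouped by the regressors. The closest recent design results concern aggregated responses. Javanmard et al. (2024) reduce an upper bound on estimation error to one-dimensional $k$-means clustering of predicted responses. Agarwal et al. (2024) derive related clustering and conditioning criteria. In these two papers the learner sees individual covariates. Here both covariates and outcomes are aggregated, and a source sample supplies the structure within cells. This leads to grouping by residuals, and our lower bounds cover every partition.

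**Slicing and quantization.** Covariate means within outcome slices underlie sliced inverse regression (Li, 1991). Residuals guide sampling in two-phase studies (Tao et al., 2020), and quantizing a scalar score is a known way to retain Fisher information (Venkitasubramaniam et al., 2006). Our upper bound combines these familiar ideas with scalar quantization (Max, 1960; Graf & Luschgy, 2000). The matching lower bound and its failure in low dimension are, to our knowledge, new.

**Piecewise affine approximation.** Our design problem amounts to approximating a bilinear map by piecewise affine maps. Atariah et al. (2018) treat scalar saddle functions on triangulations. We allow vector-valued maps and cells of any shape. The threshold $L=3$ arises from superharmonicity, as it does in Stein (1981), although no shrinkage is involved here.

## 4 Designing subgroups for gradient updates

### 4.1 Residual bands reduce the aggregation loss in any dimension

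Residual bands are the partitions $A_g=\mathbf 1\{b_{g-1}<\varepsilon\le b_g\}$, with $b_0=-\infty$ and $b_K=\infty$. For a random vector $V$, or its law, define the quantization error
$$Q_K(V)=\inf_{v_1,\dots,v_K}E\min_g\|V-v_g\|^2 .$$

**Proposition 1 (Dimension-free rate).** *Let $\nu$ be the law of $\varepsilon$ after reweighting $P_t$ in proportion to $\tilde X^\top H_t^{-1}\tilde X$. There are $K$ residual bands such that, for a universal constant $C$,*
$$\frac{\Lambda(A)}{T}\le\frac{Q_K(\nu)}{\int e^2\,d\nu}\le\frac{C}{K^2}\,\frac{(\int|e|^3\,d\nu)^{2/3}}{\int e^2\,d\nu}.$$

The proof is in Appendix A.2. In logistic regression with a cutpoint at zero, the bands are the cells of a calibration table, which classifies units by outcome and predicted risk.

### 4.2 Residual bands are optimal from three covariates onward

Sections 4.2 and 4.3 concern least squares under the following model.

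**Linear model.** Under $P_t$, the error $\varepsilon$ is independent of $X$, with mean zero, variance $\sigma^2$ and density $f$. Both have finite sixth moments, and $\operatorname{Var}_t(X)\succ0$.

Let $x=\operatorname{Var}_t(X)^{-1/2}(X-E_tX)$. The covariates are *elliptical* if $x$ is spherically symmetric. In the linear model, overall means alone have aggregation loss $L\sigma^2$, and the best $K$ bands have loss exactly $LQ_K(\varepsilon)$ (Lemma 1).

**Theorem 1 (Optimal partitions).** *In the linear model, for every $K$ and $L$,*
$$(L-K+1)\,Q_K(\varepsilon)\le\Lambda_K^*\le L\,Q_K(\varepsilon).\tag{2}$$

*(a) If $L\ge3$ and the covariates are elliptical, then as $K\to\infty$,*
$$\frac{\Lambda_K^*}{LQ_K(\varepsilon)}\to1,\qquad \frac{K^2\Lambda^*_K}{L}\to\frac1{12}\Big(\int f^{1/3}\Big)^3 .$$
*For fixed $f$, the convergence is uniform in $L$ and in the covariate law. If $\varepsilon$ is uniform, then $\Lambda_K^*=LQ_K(\varepsilon)=L\sigma^2/K^2$ for every $K$.*

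*(b) If $L\le2$ and $P_t(x=0)=0$, then $\limsup_{K\to\infty}\Lambda_K^*/\{LQ_K(\varepsilon)\}<1$.*

*(c) If $x$ and $\varepsilon$ have bounded densities, then $\Lambda_K^*\asymp K^{-2}$ for $L=2$, and $\Lambda_K^*\asymp(K\log K)^{-2}$ for $L=1$.*

The proof is in Appendix A.3. To see where the threshold comes from, note that $x\varepsilon-(x-v)(\varepsilon-q)$ is affine for any $v$ and $q$. A cell can therefore have approximation error $\|x-v\|\,|\varepsilon-q|$. At a given tolerance, it covers a range of residuals of length proportional to $1/\|x-v\|$. Bands use $v=0$. There are three cases:

1. **Three or more covariates.** The function $1/\|\cdot\|$ is superharmonic. Moving $v$ away from zero cannot lengthen this range on average over a sphere.
2. **Two covariates.** Superharmonicity fails, and alternating between $v$ and $-v$ in successive cells improves the constant.
3. **One covariate.** The function $1/|\cdot|$ is not locally integrable. Cells shaped like hyperbolic crosses gain a logarithmic factor in area.

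In higher dimensions, symmetry is not needed.

**Proposition 2 (Non-elliptical covariates).** *Consider a family of laws for $x$, in varying dimension $L$, with densities bounded by $M^L$ for a fixed $M$. Suppose that $\operatorname{Var}(\|x\|^2/L)\to0$ uniformly over the family as $L\to\infty$. Then there is an $L_0$ such that the conclusions of Theorem 1(a) hold for all members with $L\ge L_0$.*

The proof is in Appendix A.4. The hypotheses hold for independent coordinates with uniformly bounded densities and fourth moments. They also hold for the family of all isotropic log-concave laws, by the slicing theorem (Klartag & Lehec, 2025) and the thin-shell estimate (Klartag, 2007).

SAGE also permits overlapping subgroups. These can encode the binary digits of the band label.

**Corollary 1 (Overlapping subgroups).** *Under the conditions of Theorem 1(a), suppose the target reports overall means and $K$ further subgroups, which may overlap. For uniform errors, the optimal aggregation loss is exactly $L\sigma^24^{-K}$. For Gaussian errors, it lies between $(\sqrt3\pi/2-o(1))L\sigma^24^{-K}$ and $10KL\sigma^24^{-K}$.*

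The proof is in Appendix A.5.

### 4.3 A partition is worth what it reveals about the residual

We next evaluate tables that need not be optimal.

**Theorem 2 (Value of an arbitrary partition).** *In the linear model with Gaussian covariates, every partition with $K\ge2$ cells satisfies*
$$\left|\frac{\Lambda(A)}{L}-E_t\operatorname{Var}_t(\varepsilon\mid G)\right|\le32\sqrt{\frac{E_t[\varepsilon^4]\log K}{L}} .$$

Thus, when $\log K=o(L)$, the fraction of the aggregation loss that a table removes is asymptotically the fraction of residual variance explained by its cells.

**Corollary 2 (Subgroups chosen without the predictor).** *Consider the linear model.*

*(a) Suppose $(X,A)$ is independent of $\varepsilon$. Overall means and $K$ further subgroups have $\Lambda(A)\ge\sigma^2(L-K)$. If $X$ is Gaussian, a partition with $K$ cells has $\Lambda(A)\ge\sigma^2LK^{-2/L}$.*

*(b) Let $X\sim N(0,I_L)$ and $\varepsilon\sim N(0,\sigma^2)$, with $\sigma>0$ and $b\ne0$ fixed. Put $R^2=b^2/(b^2+\sigma^2)$. For each $L$, fix a rule $G=g(X,y)$ with $K$ values, where $\log K=o(L)$. Let $\Lambda_j$ be its aggregation loss when $y=bX_j+\varepsilon$. Then*
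$$\liminf_{L\to\infty}\frac1L\sum_{j=1}^L\frac{\Lambda_j}{L\sigma^2}\ge R^2 .$$

The proofs are in Appendices A.6 and A.7. By Theorem 2, increasingly fine bands of $y$ attain the bound in (b), since $\operatorname{Var}(\varepsilon\mid y)=R^2\sigma^2$. To do better with subexponentially many cells, a partition must use information about the regression direction.

### 4.4 Forming the bands from the source-trained predictor

The source sample supplies this information.

**Algorithm 1 (SAGE with residual bands).**

1. Fit $\hat\theta_{\rm init}$ on the source records and choose cutpoints $b_1<\dots<b_{K-1}$.
2. Group both samples by the band containing $y-\mu(\hat\theta_{\rm init}^\top\tilde X)$.
3. Obtain the target count and the target means of $(X,y)$ in each band.
4. Compute the SAGE update.

These subgroups depend discontinuously on the source data, so the theory for fixed designs does not apply directly.

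**Theorem 3 (Estimated bands are equivalent to oracle bands).** *Assume the random shift model and the conditions of Appendix A.1 for the bands of $\varepsilon$. Suppose $P_t(\varepsilon=b_g)=0$ for every $g$. For fixed $\gamma$ and the same retained coordinates, Algorithm 1 differs from SAGE with the bands of $\varepsilon$ by $o_p(m^{-1/2})$. In particular, (1) applies to it. For least squares, the cutpoints may also be replaced by consistent estimates.*

The proof is in Appendix A.8.

## 5 Example

Take Gaussian covariates and errors with $L=16$. The table gives $\Lambda(A)/(L\sigma^2)$, the fraction of the aggregation loss that remains. The first row uses the quantization errors tabulated by Max (1960). The second uses Corollary 2(a). No simulation is involved.

| Partition | $K=2$ | $K=4$ | $K=8$ | $K=16$ |
|---|---|---|---|---|
| Residual bands | 0.363 | 0.1175 | 0.0345 | 0.0095 |
| Any covariate-based partition, at least | 0.917 | 0.840 | 0.771 | 0.707 |

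Suppose $\gamma^*=0.9$ and $K=4$. By (1), bands leave 20% of the source-only mean asymptotic excess risk $\kappa T/2$. Every covariate-based partition leaves more than 81%.

The first row is the same for every $L$, and its first entry is $1-2/\pi$. Matching that entry with a covariate-based partition requires $K\ge(1-2/\pi)^{-L/2}>1.65^L$. For $L=16$, this is more than 3,000 cells.

## 6 Discussion

The choice of subgroups can change the required size of a table by a factor exponential in the dimension. Once the source-trained predictor is used to define the cells, a one-dimensional design suffices. In the linear model with at least three elliptical covariates, no partition improves on it to leading order.

We have kept the reporting format fixed. A target willing to report the mean gradient itself would have no aggregation loss. Our optimality statements concern SAGE and hence, by Theorem 2 of Zhang and Rothenhäusler (2026), all linear adjustments. Their interpretation as risks holds $K$ and $L$ fixed while the sample sizes grow, and the lower bounds assume independent errors. We have not determined the optimal constants for $L\le2$, or whether bands are exactly optimal at finite $K$ for Gaussian errors.

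# Appendix

## A Details of main results

### A.1 Notation and technical conditions

In Appendices A.2–A.7, expectations are under $P_t$ unless stated otherwise. The constant $C$ may change between occurrences.

Equation (1) and Theorem 3 use the regularity conditions of Zhang and Rothenhäusler (2026). With $U=\|(1,X^\top,y)\|$, these are as follows.

1. The parameter space is compact, $\theta_t$ is the unique minimizer and is interior, and $H_t\succ0$.
2. The loss has a square-integrable envelope and Lipschitz constant. So do its first three derivatives on a neighborhood $\mathcal N$ of $\theta_t$.
3. $E_tU^4$ and $E_t[U^2\sup_{\mathcal N}\|\nabla_\theta\ell\|^2]$ are finite, $\operatorname{Var}_t(Z)\succ0$, and $\Lambda(A)<T$.

Under these conditions, their Appendix B shows that $\hat\theta_{\rm init}$, $\widehat H_s$, $\hat\beta$ and the regression Gram matrix are consistent, and that $\hat d_t-\hat d_s=O_p(m^{-1/2})$.

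We use two facts about a real variable $V$ with a finite third moment (Graf & Luschgy, 2000, Theorem 6.2 and, after rescaling, Corollary 6.7). If $V$ has density $f$, then $\int f^{1/3}<\infty$ and
$$K^2Q_K(V)\to\tfrac1{12}\Big(\int f^{1/3}\Big)^3.\tag{3}$$
For any such $V$, with or without a density, Pierce's inequality gives $Q_K(V)\le CK^{-2}(E|V|^3)^{2/3}$.

The following lemmas are proved in Appendix B.

**Lemma 1 (Reduction to bilinear approximation).** *In the linear model, suppose $A$ is a partition or includes the whole population. Then $\Lambda(A)$ is the squared $L^2$ distance from $x\varepsilon$ to the coordinatewise span of the variables $A_g$, $A_gx_j$ and $A_g\varepsilon$. Hence*
$$\Lambda_K^*=\inf E\min_{g\le K}d_g^2,\qquad d_g=\|(x-v_g)\varepsilon-B_gx-k_g\|,\tag{4}$$
*where the infimum is over $v_g,k_g\in\mathbb R^L$ and $B_g\in\mathbb R^{L\times L}$. There are measurable real functions $q_g$ with*
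$$d_g\ge\|x-v_g\|\,|\varepsilon-q_g(x)|.\tag{5}$$
*For any $v_g$ and any constant $q_g$, some choice of $(B_g,k_g)$ gives equality in (5). The best $K$ bands have loss $LQ_K(\varepsilon)$.*

**Lemma 2 (Potential bounds).** *If $x$ is spherically symmetric, $E\|x\|^2=L$ and $L\ge3$, then with $C_0=4$,*
$$E\frac{\|x\|^3}{\|x-v\|}\le L,\qquad E\frac{\|x\|^{7/2}}{\|x-v\|^{3/2}}\le C_0L\qquad\text{for all }v\in\mathbb R^L.\tag{6}$$
*Both integrands are set to zero at $x=0$.*

**Lemma 3 (Maximal inequality under random shift).** *Let $\mathcal C$ be a pointwise measurable VC class of sets, and let $\hat E_k$ denote the sample mean. There is a constant $C$, independent of $m$ and $h\in L^2(P_t)$, such that*
$$E\sup_{S\in\mathcal C}\sqrt m\,\big|(\hat E_k-E_t)[h\mathbf 1_S]\big|\le C\,(E_th^2)^{1/2},\qquad k\in\{s,t\}.$$

### A.2 Proof of Proposition 1

Let $q_1,\dots,q_K$ be optimal points for $Q_K(\nu)$, and take their nearest-point intervals as bands. The function $-\sum_gq_gA_g\tilde X$ is affine in $Z$. With $w=\tilde X^\top H_t^{-1}\tilde X$, it follows that
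$$\Lambda(A)\le E[w(\varepsilon-q_G)^2]=E[w]\,Q_K(\nu).$$
Also $T=E[w]\int e^2d\nu$. Divide and apply Pierce's inequality. ∎

### A.3 Proof of Theorem 1

**(Bounds for every $K$).** The upper bound in (2) follows from Lemma 1. By (5),
$$\min_gd_g^2\ge\min_g\|x-v_g\|^2\cdot\min_g(\varepsilon-q_g(x))^2.$$
Given $x$, the second factor has mean at least $Q_K(\varepsilon)$. The points $v_g$ lie in an affine subspace of dimension at most $K-1$. Since $\operatorname{Var}(x)=I_L$, the first factor has mean at least $L-K+1$. This proves (2).

**(Part (a), uniform errors).** The only further property of $x$ used in part (a) is (6). For any function $\tau(x,\varepsilon)\ge0$,
$$\min_gd_g^2\ \ge\ \min\{\tau^2,\min_gd_g^2\}\ \ge\ \tau^2-\sum_{g=1}^K(\tau^2-d_g^2)_+ .\tag{7}$$
By scaling, let $\varepsilon$ be uniform on an interval of length one, and take $\tau=\|x\|/(2K)$. Condition on $x$, apply (5), and integrate the error over the whole line. By (6),
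$$E(\tau^2-d_g^2)_+\le E\frac{4\tau^3}{3\|x-v_g\|}\le\frac{L}{6K^3}.$$
Thus (7) gives $E\min_gd_g^2\ge L/(4K^2)-L/(6K^2)=L/(12K^2)$. Bands of equal width attain this value.

**(Part (a), general errors).** Put $a=\frac12\int f^{1/3}$ and fix $\eta\in(0,1)$. Choose a continuous, compactly supported density $f_\eta$ with $\int|f-f_\eta|\le\eta$. Set
$$h(e)=a\{f_\eta(e)+\eta\}^{-1/3},\qquad \tau=\|x\|h(\varepsilon)/K .$$
Then $h$ is uniformly continuous, $h^2\le a^2\eta^{-2/3}$, and $h^3f_\eta\le a^3$.

Let $E_\eta$ denote expectation when $\varepsilon$ has density $f_\eta$. The middle term of (7) lies between $0$ and $\|x\|^2a^2\eta^{-2/3}/K^2$. Its means under $E$ and $E_\eta$ therefore differ by at most $La^2\eta^{1/3}/K^2$, and so
$$E\min_gd_g^2\ge\frac{L}{K^2}\Big(\int h^2f_\eta-a^2\eta^{1/3}\Big)-\sum_gE_\eta(\tau^2-d_g^2)_+ .\tag{8}$$

To bound the sum, define for $r>0$
$$\psi(r)=\sup_{q\in\mathbb R}\int\{h(q+z/r)^2-z^2\}_+\,f_\eta(q+z/r)\,dz .$$
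The integrand is bounded and vanishes for $|z|>\sup h$, so $\psi$ is bounded. Uniform continuity gives
$$\limsup_{r\to\infty}\psi(r)\le\tfrac43\sup_qh(q)^3f_\eta(q)\le\tfrac43a^3.$$
Hence $\psi(r)\le\frac43a^3+\eta+C_\eta r^{-1/2}$ for all $r>0$, where $C_\eta$ does not depend on the covariates.

Condition on $x\notin\{0,v_g\}$ and put $r=K\|x-v_g\|/\|x\|$. The excluded points contribute nothing, because $\tau=0$ at $x=0$ and (6) rules out atoms elsewhere. By (5), the substitution $z=r\{\varepsilon-q_g(x)\}$, and (6),
$$E_\eta(\tau^2-d_g^2)_+\le E\Big[\frac{\|x\|^2}{K^2}\frac{\psi(r)}{r}\Big]\le\frac{L}{K^3}\Big(\frac43a^3+\eta+\frac{C_\eta C_0}{\sqrt K}\Big).$$
Substituting into (8) yields
$$\frac{K^2\Lambda_K^*}{L}\ge\int h^2f_\eta-\frac43a^3-a^2\eta^{1/3}-\eta-\frac{C_\eta C_0}{\sqrt K}.$$

Let $K\to\infty$. Then let $\eta\to0$ along a sequence with $f_\eta\to f$ almost everywhere. Fatou's lemma gives $\liminf\int h^2f_\eta\ge a^2\int f^{1/3}=2a^3$. The resulting lower bound is $\frac23a^3=\frac1{12}(\int f^{1/3})^3$, which matches the upper bound from (2) and (3). The covariates entered only through $C_0$, so the convergence is uniform.

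**(Part (b)).** Let $u=x/\|x\|$. Since $E[uu^\top]$ has trace one, some unit vector $n$ satisfies $E(n^\top u)^2\ge1/L>1/3$. For $\delta>0$, put
$$w_\pm=\|x\mp\delta n\|,\qquad h_\delta=\frac{2w_+w_-}{w_++w_-}.$$
For fixed $x\neq0$, Taylor expansion gives
$$\frac1{h_\delta}=\frac1{\|x\|}\Big\{1+\frac{3(n^\top u)^2-1}{2}\frac{\delta^2}{\|x\|^2}+o(\delta^2)\Big\}.$$
Thus $(h_\delta^2-\|x\|^2)/\delta^2\to1-3(n^\top u)^2$ as $\delta\to0$. This quotient is at most one, because $h_\delta^2\le(w_+^2+w_-^2)/2=\|x\|^2+\delta^2$. By the reverse Fatou lemma, we can fix $\delta$ with $Eh_\delta^2<L$.

Now take a grid of points $q_g$ with spacing $\Delta$, and let $v_g$ alternate between $\delta n$ and $-\delta n$. Use the equality case of (5). Between consecutive grid points, the two adjacent cells give average squared error
$$\frac1\Delta\int_0^\Delta\min\{w_+^2z^2,\;w_-^2(\Delta-z)^2\}\,dz=\frac{\Delta^2h_\delta^2}{12}.\tag{9}$$

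Fix a large $M$ and $\eta\in(0,1)$, and cut $[-M,M]$ into finitely many equal intervals. Let $\bar f$ equal the average of $f$ on each interval, and put $I=\int_{-M}^M\bar f^{1/3}$. On each interval $J$ of positive probability, place such a grid, including the endpoints, with $\lfloor(1-\eta)KI^{-1}\int_J\bar f^{1/3}\rfloor$ points. Its spacing is asymptotic to $I/\{(1-\eta)K\bar f^{1/3}\}$. Use a further $\lfloor\eta K\rfloor$ points, with $v_g=0$, to quantize $\varepsilon$ outside $[-M,M]$.

On $J$, average the error bound over $x$ and divide by $\Delta^2$. The result is a fixed bounded periodic function of $(\varepsilon-\inf J)/\Delta$. By the Riemann–Lebesgue lemma for periodic functions, its integral against $f$ converges to its mean times $\int_Jf$. Using (9) on the intervals and (3) on the tails,
$$\limsup_{K\to\infty}K^2\Lambda_K^*\le\frac{E[h_\delta^2]\,I^3}{12(1-\eta)^2}+\frac{L}{12\eta^2}\Big(\int_{|e|>M}f^{1/3}\Big)^3 .$$
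As the intervals shrink, $\bar f\to f$ in $L^1[-M,M]$, so $I\to\int_{-M}^Mf^{1/3}$. Next let $M\to\infty$ and then $\eta\to0$. By (3), the upper limit in (b) is at most $E[h_\delta^2]/L<1$.

**(Part (c), lower bounds).** By (5), for $0<z\le1/2$,
$$P(d_g\le z)\le E\min\Big\{1,\frac{2z\sup f}{\|x-v_g\|}\Big\}.$$
Since $x$ has a bounded density, this is at most $Cz$ for $L=2$ and $Cz\log(1/z)$ for $L=1$, uniformly in $v_g$. Take $z=c/K$ and $z=c/(K\log K)$, respectively, with $c$ small. For large $K$, a union bound gives $P(\min_gd_g>z)\ge1/2$. Hence $\Lambda_K^*\ge z^2/2$.

**(Part (c), upper bounds).** For $L=2$, use (2) and (3). For $L=1$, use the equality case of (5) with the pair $(v,q)=(0,0)$ and $N=K-1$ random pairs. Draw all their coordinates independently from the density $\frac16(1+|z|)^{-4/3}$.

Fix $(x,\varepsilon)$ and put $d=\min_g|x-v_g||\varepsilon-q_g|$, so that $d\le|x\varepsilon|$. On the square of side two centered at $(x,\varepsilon)$, a random pair has density at least
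$$p=\tfrac1{36}\{(2+|x|)(2+|\varepsilon|)\}^{-4/3}.$$
For $z\le1$, the part of this square where $|x-v||\varepsilon-q|\le z$ has area $4z\{1+\log(1/z)\}$. Over the random pairs, therefore,
$$P(d>z\mid x,\varepsilon)\le\exp\big[-4Npz\{1+\log(1/z)\}\big].$$
Split at $z=K^{-1/4}$ and use $e^{-4r}\le r^{-3}$ to obtain
$$E[d^2\mid x,\varepsilon]\le\int_0^\infty2ze^{-Npz\log K}dz+x^2\varepsilon^2e^{-4NpK^{-1/4}}\le\frac{2}{(Np\log K)^2}+\frac{x^2\varepsilon^2K^{3/4}}{(Np)^3}.$$
By independence and the sixth moments, $E[p^{-2}]$ and $E[x^2\varepsilon^2p^{-3}]$ are finite. Thus $Ed^2\le C(K\log K)^{-2}+CK^{-9/4}$. Some realization of the pairs achieves this bound. ∎

### A.4 Proof of Proposition 2

It suffices to verify (6) for large $L$. Write $\rho=\|x\|$ and $w=\|x-v\|$. The unit ball has volume at most $(2\pi e/L)^{L/2}$, so
$$P(w\le z\sqrt L)\le(M\sqrt{2\pi e}\,z)^L.$$
Hence $E(\sqrt L/w)^{12}$ is bounded uniformly in $v$ and $L\ge13$. By assumption, $E(\rho/\sqrt L)^4$ is bounded for large $L$. Hölder's inequality with exponents $8/7$ and $8$ gives the second bound in (6).

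Suppose the first bound fails along a sequence of laws and points $v$ with $L\to\infty$. Then $v\ne0$. Pass to a subsequence on which $\|v\|/\sqrt L\to\xi\in[0,\infty]$. In probability, $\rho/\sqrt L\to1$ and $x^\top v/(\|v\|\sqrt L)\to0$.

If $\xi=\infty$, then $\rho^3/(Lw)\to0$ in probability. By Hölder's inequality, its moment of order $6/5$ is bounded. Its mean therefore tends to zero, a contradiction.

If $\xi<\infty$, then $w/\sqrt L\to\omega=\sqrt{1+\xi^2}$ in probability. We use the identity
$$\frac{\rho^3}{w}=\rho^2-\frac{w^2-\rho^2}{2}+\frac{(w-\rho)^2}{2}\Big(1+\frac{2\rho}{w}\Big).$$
Since $E(w^2-\rho^2)=\|v\|^2$, it gives
$$\frac{2\{E(\rho^3/w)-L\}}{\|v\|^2}=-1+E\Big[\Big(\frac{w-\rho}{\|v\|}\Big)^2\Big(1+\frac{2\rho}{w}\Big)\Big].$$
The ratio $(w-\rho)/\|v\|=(\|v\|-2x^\top v/\|v\|)/(w+\rho)$ lies in $[-1,1]$ and tends to $\xi/(1+\omega)$ in probability. Also, $\rho/w$ has a bounded third moment. By uniform integrability, the right side converges to
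$$-1+\frac{\xi^2}{(1+\omega)^2}\Big(1+\frac2\omega\Big)=-\frac{2}{\omega(1+\omega)}<0,$$
again a contradiction. ∎

### A.5 Proof of Corollary 1

The $K$ subgroups generate a partition with at most $2^K$ cells, whose features span the original ones. Hence $\Lambda(A)\ge\Lambda^*_{2^K}$. Theorem 1(a) gives both lower bounds, since $\frac1{12}(\int f^{1/3})^3=\sqrt3\pi\sigma^2/2$ for Gaussian errors.

Conversely, cut $[-M,M]$ into $2^K$ equal intervals, indexed from zero. Let $q(\varepsilon)$ be the nearest midpoint, and let $A_1,\dots,A_K$ be the binary digits of its index. Then $q(\varepsilon)$ is affine in these digits, so $xq(\varepsilon)$ lies in the feature span. Therefore $\Lambda(A)\le LE\{\varepsilon-q(\varepsilon)\}^2$.

For errors uniform on $[-M,M]$, this equals $L\sigma^24^{-K}$. For Gaussian errors, take $M=2\sigma\sqrt K$. Then
$$E\{\varepsilon-q(\varepsilon)\}^2\le2M^24^{-K}+2E(|\varepsilon|-M)_+^2\le8\sigma^2K4^{-K}+2\sigma^2e^{-2K}\le10\sigma^2K4^{-K}.\qquad∎$$

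### A.6 Proof of Theorem 2

Put $\zeta=\varepsilon-E[\varepsilon\mid G]$, so that $E\zeta^2=E\operatorname{Var}(\varepsilon\mid G)$ and $E\zeta^4\le16E\varepsilon^4$.

**(Upper bound).** The vector $xE[\varepsilon\mid G]$ lies in the feature span. Since $\operatorname{Var}\|x\|^2=2L$, the Cauchy–Schwarz inequality gives
$$\Lambda(A)\le E[\|x\|^2\zeta^2]\le LE\zeta^2+(2LE\zeta^4)^{1/2}.$$

**(Lower bound).** By Lemma 1, $\Lambda(A)=Ed_G^2$ for some coefficients as in (4). Fix $\lambda>0$, and put $M_g=\varepsilon I_L-B_g$ and
$$S_g=\tfrac12\log\det(I_L+2\lambda M_g^\top M_g)-\lambda d_g^2 .$$
For any fixed matrix $M$ and vector $k$, Gaussian integration gives
$$E\exp(-\lambda\|Mx-k\|^2)\le\det(I_L+2\lambda M^\top M)^{-1/2}.$$
Conditioning on $\varepsilon$, we obtain $Ee^{S_g}\le1$. Jensen's inequality then gives $ES_G\le\log\sum_gEe^{S_g}\le\log K$.

By Weyl's majorant theorem (Bhatia, 1997, Theorem II.3.6), a matrix $M$ with complex eigenvalues $z_i$ satisfies $\det(I_L+2\lambda M^\top M)\ge\prod_i(1+2\lambda|z_i|^2)$. Let $q_{g,1},\dots,q_{g,L}$ be the real parts of the eigenvalues of $B_g$, and let $\varphi(z)=(2\lambda)^{-1}\log(1+2\lambda z^2)$. Then
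$$\Lambda(A)\ge\sum_{i=1}^LE\varphi(\varepsilon-q_{G,i})-\frac{\log K}{\lambda}.\tag{10}$$

Fix $i$ and condition on $G$. Let $s^2=E[\zeta^2\mid G]$ and $\delta=q_{G,i}-E[\varepsilon\mid G]$. Define
$$Y=\begin{cases}|\zeta-\delta|,&|\delta|\le s,\\ (s-\zeta)_+,&\delta>s,\\ (s+\zeta)_+,&\delta<-s.\end{cases}$$
In each case $0\le Y\le|\varepsilon-q_{G,i}|$ and $E[Y^2\mid G]\ge s^2$, using Jensen's inequality in the last two cases. Also $Y\le|\zeta|+s$, so $E[Y^4\mid G]\le16E[\zeta^4\mid G]$.

The function $\varphi$ increases with $|z|$ and satisfies $\varphi(z)\ge z^2-\lambda z^4$. Each summand in (10) is therefore at least $E\zeta^2-16\lambda E\zeta^4$. Optimizing over $\lambda$ gives
$$\Lambda(A)/L\ge E\zeta^2-8\,(E\zeta^4\log K/L)^{1/2}.$$
The two bounds and $E\zeta^4\le16E\varepsilon^4$ prove the theorem. ∎

### A.7 Proof of Corollary 2

**(Part (a)).** Let $\Pi$ project onto the span of the subgroup indicators, which contains the constants. By independence, both $x\varepsilon$ and the variables $A_g\varepsilon$ are orthogonal to all square-integrable functions of $(X,A)$. Lemma 1 therefore gives $\Lambda(A)=\sigma^2E\|x-\Pi x\|^2$.

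The coordinates of $x$ are orthonormal and orthogonal to constants. Bessel's inequality gives $E\|\Pi x\|^2\le K$, which is the first claim. For a partition, $\Pi x=E[x\mid G]$, and the mutual information between $x$ and $G$ is at most $\log K$. The Gaussian rate–distortion bound (Cover & Thomas, 2006, Chapter 10) gives $E\|x-\Pi x\|^2\ge LK^{-2/L}$.

**(Part (b)).** The density $p$ of $y$ is the same in all $L$ models. In model $j$, the coordinates of $X$ are independent given $y$. The $j$th is normal with variance $1-R^2$, and the others are standard normal.

Fix $y$. Let $I_j(y)$ be the mutual information between $X_j$ and $g(X,y)$ under this conditional law. Let $I_j^0(y)$ be the same quantity under $X\sim N(0,I_L)$. Independence of the coordinates gives $\sum_jI_j^0(y)\le\log K$.

The law of the label given $X_j$ is the same in the two cases. By Bayes' rule, the ratio of the two densities of $X_j$ is at most $c(y)=\{\sqrt{2\pi}\sigma p(y)\}^{-1}$. Mutual information is the minimum, over reference laws for the label, of the average Kullback–Leibler divergence from that reference. Taking as reference the label law under $N(0,I_L)$ gives $I_j(y)\le c(y)I_j^0(y)$.

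Given $y$, the rate–distortion bound gives
$$E[\operatorname{Var}(X_j\mid G,y)\mid y]\ge(1-R^2)e^{-2I_j(y)}.$$
We have $\varepsilon=y-bX_j$ and $b^2(1-R^2)=\sigma^2R^2$. Conditioning additionally on $y$ can only reduce the mean conditional variance. Writing $E_j$ for expectation in model $j$, Jensen's inequality yields
$$\frac1L\sum_jE_j\operatorname{Var}_j(\varepsilon\mid G)\ge\sigma^2R^2\int p(y)\exp\Big\{-\frac{2c(y)\log K}{L}\Big\}dy .$$
The integral tends to one by dominated convergence. Now apply Theorem 2 in each model. ∎

### A.8 Proof of Theorem 3

Let $\mathcal C$ consist of the sets $\{y-b_g\le\mu(\theta^\top\tilde X)\}$ with $\theta\in\mathbb R^{L+1}$ and $g<K$. This is a VC class because $\mu$ is monotone (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18). It is pointwise measurable: approximate $\theta$ by rational vectors whose intercept error is positive and of larger order than the slope error.

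For $\delta>0$, let
$$F_\delta=\bigcup_{g<K}\big\{\mu(\theta_t^\top\tilde X-\delta\|\tilde X\|)\le y-b_g\le\mu(\theta_t^\top\tilde X+\delta\|\tilde X\|)\big\}.$$
As $\delta\downarrow0$, these sets decrease to the $P_t$-null set $\bigcup_g\{\varepsilon=b_g\}$. With probability tending to one, $\|\hat\theta_{\rm init}-\theta_t\|\le\delta$. On that event, the estimated and oracle labels agree outside $F_\delta$.

The change in each coordinate of $\hat d_t-\hat d_s$ is then a sum of at most four terms $\pm(\hat E_t-\hat E_s)[h\mathbf 1_{F_\delta}\mathbf 1_S]$. Here $S\in\mathcal C$ and $h$ is a coordinate of $(1,X^\top,y)$. By Lemma 3, $\sqrt m$ times this change is bounded by a variable with mean at most $C(E_t[U^2\mathbf 1_{F_\delta}])^{1/2}$. Letting $m\to\infty$ and then $\delta\to0$ shows that the change is $o_p(m^{-1/2})$.

For small $\delta$, the Gram matrix and cross-moment matrix that define $\hat\beta$ change by at most
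$$C\,\hat E_s\big[\big(U^2+U\sup_{\mathcal N}\|\nabla_\theta\ell\|\big)\mathbf 1_{F_\delta}\big].$$
By exchangeability, $E[W_j/\bar W]=1$, so each source record has marginal law $P_t$. The mean of this bound thus tends to zero with $\delta$, uniformly in $m$. The limiting Gram matrix is nonsingular, so $\hat\beta$ changes by $o_p(1)$.

Since $\hat d_t-\hat d_s=O_p(m^{-1/2})$, the update changes by $o_p(m^{-1/2})$. A second-order expansion of the target risk then gives the same limit $J(\gamma)$. For least squares, moving a cutpoint is the same as moving the intercept in the corresponding set of $\mathcal C$. The argument therefore also covers consistent estimates of the cutpoints. ∎

## B Proofs of supporting results

### B.1 Proof of Lemma 1

Let $M$ satisfy $M\tilde X=(1,x^\top)^\top$. For least squares, $MH_tM^\top=I$, so $M^\top M=H_t^{-1}$. Moreover, $M\nabla_\theta\ell(\theta_t;D)=-(\varepsilon,\varepsilon x^\top)^\top$. Affine functions of $(X,y)$ are exactly the affine functions of $(x,\varepsilon)$. The coordinate $\varepsilon$ therefore lies in the feature span, which proves the first claim.

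For given affine functions, the best partition assigns each record to the one with the smallest error. This gives (4). Projecting $(x-v_g)\varepsilon-B_gx-k_g$ onto the direction $x-v_g$ gives (5), with
$$q_g(x)=\frac{(x-v_g)^\top(B_gx+k_g)}{\|x-v_g\|^2}$$
and $q_g(v_g)$ arbitrary. For a constant $q_g$, the choice $B_g=q_gI_L$ and $k_g=-q_gv_g$ gives equality.

For bands, $x$ is independent of $(\varepsilon,G)$, so $x(\varepsilon-E[\varepsilon\mid G])$ is orthogonal to every feature. Hence $\Lambda(A)=LE\operatorname{Var}(\varepsilon\mid G)$, whose minimum over cutpoints is $LQ_K(\varepsilon)$. ∎

### B.2 Proof of Lemma 2

Condition on $\|x\|>0$ and rescale. It suffices to show that $E\|u-v\|^{-1}\le1$ and $E\|u-v\|^{-3/2}\le4$ for every $v$, where $u$ is uniform on the unit sphere.

For a fixed unit vector $n$, the variables $\|u-v\|$ and $\|n-\|v\|u\|$ have the same law. For $L\ge3$, the function $z\mapsto\|n-z\|^{-1}$ is superharmonic on $\mathbb R^L$, being a concave increasing function of the Newtonian kernel $\|n-z\|^{2-L}$. Its mean over a sphere centered at zero is at most its value at zero, which is one.

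For the second bound, the part of the unit sphere in the ball $B(v,z)$ lies on the boundary of the convex set $B(0,1)\cap B(v,z)$. Surface area is monotone under inclusion of convex sets. Hence $P(\|u-v\|\le z)\le z^{L-1}\le z^2$ for $z\le1$, and
$$E\|u-v\|^{-3/2}\le\int_0^1z^{-3/2}\,2z\,dz=4.\qquad∎$$

### B.3 Proof of Lemma 3

The class $\{h\mathbf 1_S\}$ has a uniform entropy integral, relative to the envelope $|h|$, that is bounded in terms of the VC dimension alone. Given the weights, Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996) give
$$E\Big[\sup_S\big|(\hat E_k-E_k)[h\mathbf 1_S]\big|\;\Big|\;W\Big]\le C\,(E_kh^2/n_k)^{1/2}.$$
The mean of $E_sh^2$ over the weights is $E_th^2$, and $m/n_k$ is bounded. It remains to control $E_s-E_t$.

For $\phi=h\mathbf 1_S$,
$$(E_s-E_t)\phi=\frac1{m\bar W}\sum_{j=1}^m(W_j-1)\{E_t[\phi\mid I_j]-E_t\phi\},$$
and $\bar W$ is bounded away from zero. The part of the sum involving $E_t\phi$ has expected supremum at most $\{m\operatorname{Var}(W_1)E_th^2\}^{1/2}$.

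For the other part, draw independent $D_j'\sim P_t(\cdot\mid I_j)$ and independent random signs $\epsilon_j$, all independent of the weights. Jensen's inequality and symmetrization give
$$E\sup_S\Big|\sum_j(W_j-1)E_t[\phi\mid I_j]\Big|\le2E\sup_S\Big|\sum_j\epsilon_j(W_j-1)h(D_j')\mathbf 1_S(D_j')\Big|.$$
Condition on $(W,D')$. The VC covering bound holds for the probability measure with masses proportional to $(W_j-1)^2h(D_j')^2$. Dudley's entropy bound therefore shows that the right side is at most
$$C\,E\Big\{\sum_j(W_j-1)^2h(D_j')^2\Big\}^{1/2}\le C\{m\operatorname{Var}(W_1)E_th^2\}^{1/2}.$$
Dividing by $m$ completes the proof. ∎
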